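\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A Short Convergence Proof for Quantile-based Loss Filtering\\ via Two-Index Co-coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Haddock, Ma, and Rebrova
that Quantile-$k$-Loss SGD converges linearly in the presence of corrupted
components. The classical proof of co-coercivity passes through the value of the
loss, so it applies unchanged to two different components whose losses are
ordered. The resulting inequality controls every accepted update: a good
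component is compared with itself, and an outlier with one good component
supplied by the pigeonhole principle. No separate estimate of the quantile is
needed. The argument recovers the original rate on the whole original range of
step sizes. It also permits a smaller outlier constant, for which the one-step
bound is sharp.
\end{abstract}

\section{Introduction}

Given component losses $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$, stochastic
gradient descent (SGD) picks one index $i_t$ per iteration and sets
\[
\ve x_{t+1}=\ve x_t-\eta\nabla f_{i_t}(\ve x_t).
\]
Suppose that an unknown set $O$ of the components is corrupted, and that the
target $\ve x^*$ minimizes the average of the others, which form the good set
$G$. Haddock, Ma, and Rebrova~\cite{HMR26} address this problem with
\emph{Quantile-$k$-Loss SGD} (Q$k$L-SGD), which inspects $k$ losses and draws
$i_t$ from their lowest $q$-fraction. Their main result
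\cite[Theorem~1]{HMR26} gives linear convergence to $\ve x^*$, even though
outliers may pass the filter.

The proof in~\cite{HMR26}, the only one we know of, has two independent
branches. For good updates, it invokes the co-coercivity of the gradient. For
outlier updates, it bounds the quantile by a normalized sum of good losses,
bounds that sum by the error, and converts the result into a gradient bound.
Our observation is that \emph{the proof of co-coercivity already contains all
the analysis needed for the outliers}. That proof bounds a loss once from below
and once from above, and the two bounds need not concern the same component.
The filter supplies the inequality that joins them.

This note makes two contributions.
\begin{itemize}
\item \textbf{One inequality for all accepted updates.}
We deduce the full theorem from a single inequality with a two-line proof
(Lemma~\ref{lem:two}), a pigeonhole choice of one index, and an average over the
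accepted set. No outside result is used.

\item \textbf{A sharp outlier constant.}
Without additional work, an order statistic of the smoothness constants takes
the place of their normalized sum in the rate (Theorem~\ref{thm:main}). A
one-dimensional example shows that the resulting one-step bound is sharp
(Proposition~\ref{prop:sharp}).
\end{itemize}

Section~\ref{sec:related} credits the ideas we build on.
Section~\ref{sec:framework} recalls the method, Section~\ref{sec:analysis}
contains the entire proof, and Section~\ref{sec:interpretation} compares it with
the original. Section~\ref{sec:conclusion} closes with a question.

\subsection{Background and related work}\label{sec:related}

\paragraph{Co-coercivity and SGD.}
A convex function with $L$-Lipschitz gradient satisfies
$\|\nabla f(\ve x)-\nabla f(\ve y)\|^2\le
L\langle\nabla f(\ve x)-\nabla f(\ve y),\ve x-\ve y\rangle$.
Both lines in our proof of Lemma~\ref{lem:two} are taken from the standard
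derivation of this fact; see \cite[Theorem~2.1.5]{Nes04} or
\cite[Lemmas~2.28 and~2.29]{GG23}. The way co-coercivity yields a rate for
uncorrupted SGD follows Needell, Srebro, and Ward~\cite{NSW16}.

\paragraph{Trimming and order statistics.}
Comparing accepted outliers with rejected clean samples is a familiar device in
the analysis of hard thresholding~\cite{BJK15} and trimmed loss
minimization~\cite{SS19}. Likewise, a contaminated quantile is known to lie
between neighboring clean quantiles \cite[Lemma~3]{ZCL16}. Our pigeonhole step
is a variant in which the least smooth good components are set aside together
with the outliers.

\paragraph{Quantile Kaczmarz methods.}
Quantile filtering for corrupted linear systems was developed by Haddock,
Needell, Rebrova, and Swartworth~\cite{HNRS22}. Steinerberger's deterministic
analysis~\cite{Ste23} consists of a quantile bound, a corrupted-step bound, and
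a clean-step bound, and \cite{HMR23} adapts this scheme to subsampling. Recent
work continues to control the quantile by a sum of squared residuals; see
\cite[Lemma~1]{SR26} and \cite[(3.19)]{CLNY26}.

\paragraph{Loss filtering for general finite sums.}
Shah, Wu, and Sanghavi~\cite{SWS20} study the rule that selects the smallest
sampled loss. The closest work to ours is~\cite{HMR26}, which treats general
quantiles by the three-bound scheme above. The algorithm, the model, and the
form of the rate below are due to that paper, as is the plan of weighing good
steps against outlier steps in a one-step estimate. Its separate small-sample
analysis is not discussed here.

\subsection{Notation}

Let $[m]=\{1,\dots,m\}$ be the disjoint union of $G$ and $O$, and put $s:=|O|$.
For nonempty $T\subseteq[m]$, let $F_T:=|T|^{-1}\sum_{i\in T}f_i$. When $qk$ is
an integer, $Q_q$ of a list of $k$ numbers is its $qk$-th smallest entry,
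counted with multiplicity. Norms are Euclidean.

\section{Framework: SGD with a quantile loss filter}\label{sec:framework}

Algorithm~\ref{alg} is the method of~\cite{HMR26}. Ties at the threshold are
accepted, so $|B_t|\ge qk$. We abbreviate $G_t:=B_t\cap G$ and
$O_t:=B_t\cap O$.

\begin{algorithm}[ht]
\caption{Q$k$L-SGD \cite{HMR26}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $k$, $q$, $\eta$, and a starting point $\ve x_0$
\FOR{$t=0,1,2,\dots$}
\STATE Draw a uniformly random $k$-element set $S_t\subseteq[m]$
\STATE $B_t\gets\{i\in S_t: f_i(\ve x_t)\le Q_q(\{f_\ell(\ve x_t)\}_{\ell\in S_t})\}$
\STATE Draw $i_t$ uniformly from $B_t$ and set
$\ve x_{t+1}\gets\ve x_t-\eta\nabla f_{i_t}(\ve x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Analysis by comparison with a good component}\label{sec:analysis}

We work under the hypotheses of~\cite{HMR26}, except that we also allow
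$\nu=0$.

\begin{assump}\label{as:sample}
\textbf{(Sample size.)} We have $1\le k\le m$, $q\in(0,1)$, $qk\in\mathbb Z$, and
\[
\tau:=qk-s>0,\qquad \nu:=k-qk-s\ge0.
\]
\end{assump}

\begin{assump}\label{as:model}
\textbf{(Component losses.)}
\begin{enumerate}[label=\Roman*.]
\item Each $f_i$ with $i\in G$ is convex, with $f_i(\ve x^*)=0$ and
$\nabla f_i(\ve x^*)=0$.
\item Each $f_i$ with $i\in O$ is nonnegative.
\item Each $\nabla f_i$, $i\in[m]$, is $L_i$-Lipschitz.
\item For each $T\subseteq G$ with $|T|\ge\tau$, there is $\mu_T>0$ with
\[
\langle\nabla F_T(\ve x)-\nabla F_T(\ve y),\ve x-\ve y\rangle
\ge\mu_T\|\ve x-\ve y\|^2\qquad\text{for all }\ve x,\ve y.
\]
The least of these $\mu_T$ is denoted by $\mu^*$.
\end{enumerate}
\end{assump}

In~\cite{HMR26}, item IV is imposed for $|T|\ge r_{\rm sc}$ with some
$r_{\rm sc}\le\tau$, which implies the form above. Let $L_G^*$ and $L_O^*$ be the
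maxima of $L_i$ over $G$ and $O$, with $L_O^*=0$ if $O=\emptyset$, and put
\[
L_{G,k}^*:=\max_{U\subseteq G,\ |U|\le k}\ \sum_{i\in U}\frac{L_i}{2},
\qquad
\Lambda:=\text{the $(\nu+1)$-st largest entry of }(L_i)_{i\in G}.
\]
Since $\nu+1\le k-s\le\min\{k,|G|\}$, the number $\Lambda$ is well defined, and
the $\nu+1$ largest entries form an admissible $U$. Hence
$2L_{G,k}^*\ge(\nu+1)\Lambda$, and for $\nu>0$,
\begin{equation}\label{eq:chi}
\chi_{\rm HMR}:=\sqrt{\frac{2L_O^*L_{G,k}^*}{\nu}}\ \ge\ \sqrt{L_O^*\Lambda}.
\end{equation}
Thus \cite[Theorem~1]{HMR26} is the case $\nu>0$, $\chi=\chi_{\rm HMR}$ of the
next statement.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sample} and~\ref{as:model} hold. Put $\rho:=s/(qk)$ and
take any $\chi\ge\sqrt{L_O^*\Lambda}$. If
\begin{equation}\label{eq:step}
\mu^*>\frac{\rho\chi}{1-\rho}
\qquad\text{and}\qquad
0<\eta<\frac{2\bigl((1-\rho)\mu^*-\rho\chi\bigr)}{(1-\rho)\mu^*L_G^*+\rho\chi^2},
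\end{equation}
then Algorithm~\ref{alg} satisfies
$\mathbb E\|\ve x_t-\ve x^*\|^2\le\kappa^t\|\ve x_0-\ve x^*\|^2$ for all
$t\ge0$, where
\[
\kappa:=(1-\rho)(1-2\eta\mu^*+\eta^2\mu^*L_G^*)+\rho(1+\eta\chi)^2<1.
\]
\end{thm}

The proof rests on one lemma. Note that all components are nonnegative, by
items I and II. If $L_i=0$, then $f_i$ is affine and nonnegative, so its
gradient vanishes; in that case, quotients by $L_i$ below are read as zero.
Integrating the Lipschitz bound along a segment gives the usual inequality
\begin{equation}\label{eq:descent}
f_i(\ve y+\ve v)\le f_i(\ve y)+\langle\nabla f_i(\ve y),\ve v\rangle
+\tfrac{L_i}{2}\|\ve v\|^2 .
\end{equation}

\begin{lem}[Two-index co-coercivity]\label{lem:two}
Under Assumption~\ref{as:model}, fix $\ve x$ and write $\ve e:=\ve x-\ve x^*$
and $\ve g_i:=\nabla f_i(\ve x)$. If $i\in[m]$ and $j\in G$ satisfy
$f_i(\ve x)\le f_j(\ve x)$, then
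\begin{equation}\label{eq:two}
\frac{\|\ve g_i\|^2}{L_i}
\ \le\ 2\langle\ve g_j,\ve e\rangle-\frac{\|\ve g_j\|^2}{L_j}
\ \le\ L_j\|\ve e\|^2 .
\end{equation}
\end{lem}

\begin{proof}
In the first line below, use $f_i\ge0$ and \eqref{eq:descent} at $\ve x$. In the
second, use the convexity of $f_j$ and \eqref{eq:descent} at $\ve x^*$:
\begin{gather*}
0\le f_i\Bigl(\ve x-\frac{\ve g_i}{L_i}\Bigr)
\le f_i(\ve x)-\frac{\|\ve g_i\|^2}{2L_i},\\
f_j(\ve x)\le f_j\Bigl(\ve x^*+\frac{\ve g_j}{L_j}\Bigr)
+\Bigl\langle\ve g_j,\ve e-\frac{\ve g_j}{L_j}\Bigr\rangle
\le\langle\ve g_j,\ve e\rangle-\frac{\|\ve g_j\|^2}{2L_j}.
\end{gather*}
Joining them by $f_i(\ve x)\le f_j(\ve x)$ gives the first inequality
in~\eqref{eq:two}. The second is $L_j\|\ve e-\ve g_j/L_j\|^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $a:=2\eta-\eta^2L_G^*$ and $b:=2\eta\chi+\eta^2\chi^2\ge0$, so that
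$\kappa=1-(1-\rho)\mu^*a+\rho b$. The upper bound on $\eta$ in~\eqref{eq:step}
rearranges to $\rho b<(1-\rho)\mu^*a$, which gives both $\kappa<1$ and $a>0$.
Fix $\ve x_t=\ve x$ and $S_t$, and keep the notation of Lemma~\ref{lem:two}.

\smallskip
\textbf{Step 1 (Comparison).}
At least $k-qk+1=s+\nu+1$ sampled indices have loss at or above the quantile.
At most $s$ of them are outliers, and at most $\nu$ are good with smoothness
constant above $\Lambda$. So one of them, $j$, is good with $L_j\le\Lambda$.
Apply Lemma~\ref{lem:two} to the pair $(i,i)$ if $i\in G_t$, and to the pair
$(i,j)$ if $i\in O_t$:
\[
\|\ve g_i\|^2\le L_G^*\langle\ve g_i,\ve e\rangle\quad(i\in G_t),
\qquad
\|\ve g_i\|^2\le L_iL_j\|\ve e\|^2\le\chi^2\|\ve e\|^2\quad(i\in O_t).
\]

\textbf{Step 2 (Averaging).}
By these bounds, the change
$\|\ve e-\eta\ve g_i\|^2-\|\ve e\|^2
=-2\eta\langle\ve g_i,\ve e\rangle+\eta^2\|\ve g_i\|^2$
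is at most $-a\langle\ve g_i,\ve e\rangle$ on $G_t$ and at most $b\|\ve e\|^2$ on
$O_t$. Since $|G_t|\ge qk-s=\tau$, item IV with $\ve y=\ve x^*$ gives
$\sum_{i\in G_t}\langle\ve g_i,\ve e\rangle\ge|G_t|\mu^*\|\ve e\|^2$. Therefore
\begin{equation}\label{eq:one}
\frac1{|B_t|}\sum_{i\in B_t}\|\ve e-\eta\ve g_i\|^2
\le\Bigl(1-\frac{|G_t|}{|B_t|}\mu^*a+\frac{|O_t|}{|B_t|}b\Bigr)\|\ve e\|^2
\le\kappa\|\ve e\|^2,
\end{equation}
because $|O_t|/|B_t|\le\rho$ and hence $|G_t|/|B_t|\ge1-\rho$. This holds for
every $\ve x$, so in particular $\kappa\ge0$. The left side of~\eqref{eq:one} is
$\mathbb E[\|\ve x_{t+1}-\ve x^*\|^2\mid\ve x_t,S_t]$, and the theorem follows
by taking expectations and inducting on $t$.
\end{proof}

\subsection{Interpretation and comparison with the original analysis}
\label{sec:interpretation}

The proof is now complete; nothing in this section is needed for it.

\paragraph{What has been removed.}
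The argument in~\cite{HMR26} has four lemmas, built on three analytic inputs: a
quantile estimate, which is proved there, and the self-bounding and
co-coercivity inequalities, which are quoted. Here the only analytic work is the
proof of co-coercivity at $\ve x^*$, whose first line is the self-bounding
inequality. Letting its two indices differ covers the outliers at no further
cost. Of the quantile estimate, only the counting of indices survives, and no
losses are summed.

The summation has a purpose for linear systems, where the sum of squared clean
residuals is controlled by the largest singular value of the
matrix~\cite{Ste23}. This can be far better than a row-by-row bound. In
\cite{HMR26}, however, the sum is bounded term by term, so one well-chosen term
does at least as well.

\paragraph{What has to remain.}
The original theorem itself implies the case $i=j$ of Lemma~\ref{lem:two} for
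strongly convex components. Indeed, take $m=k=2$, $q=1/2$, $s=0$, and $f_1=f_2$
with $L_1=L_2$. The theorem gives $\|\ve e-\eta\ve g_1\|\le\|\ve e\|$ for
$0<\eta<2/L_1$, and letting $\eta\to2/L_1$ yields
$\|\ve g_1\|^2\le L_1\langle\ve g_1,\ve e\rangle$. Any proof at full strength
therefore establishes this inequality.

\paragraph{Effect on the constants.}
Decreasing $\chi$ weakens both conditions in~\eqref{eq:step} and lowers
$\kappa$. If all good components have the same smoothness constant, then
\[
\chi_{\rm HMR}=\sqrt{\frac{\min\{k,m-s\}}{\nu}}\,\sqrt{L_O^*\Lambda},
\]
so the gain is largest when few sampled indices are rejected. The endpoint
$\nu=0$ includes the choice $k=m$, $q=1-s/m$ made in the experiments
of~\cite{HMR26}, although the other hypotheses must still be checked there. This
endpoint comes from counting the threshold index itself, which could also be
done in the original proof.

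The next example shows that the smaller constant is the right one for a single
step.

\begin{prop}[One-step sharpness]\label{prop:sharp}
Let $k=m$, $s\ge1$, and $q$ satisfy Assumption~\ref{as:sample}, and let
$c,\varepsilon>0$. There are quadratics on $\mathbb R$ satisfying
Assumption~\ref{as:model} with $x^*=0$, $\mu^*=1$,
$L_G^*=\Lambda=1+\varepsilon$, and $L_O^*=c^2$, such that for $x_0=1$ and every
$\eta>0$,
\begin{equation}\label{eq:sharp}
\mathbb E\,x_1^2=(1-\rho)(1-\eta)^2+\rho(1+\eta c)^2 .
\end{equation}
\end{prop}

\begin{proof}
Let $\tau$ good components equal $x^2/2$, let the other $\nu+s\ge\nu+1$ good
components equal $(1+\varepsilon)x^2/2$, and let each outlier equal
$(1+c-cx)^2/2$. The constants are read off from the second derivatives. At
$x_0=1$, the first group and the outliers have loss $1/2$, and all other losses
are larger. These $\tau+s=qk$ indices therefore form $B_0$. A good step leads to
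$1-\eta$, and an outlier step, taken with probability $\rho$, leads to
$1+\eta c$.
\end{proof}

For $\chi=\sqrt{L_O^*\Lambda}$, the rate $\kappa$ tends to~\eqref{eq:sharp} as
$\varepsilon\to0$. Hence $\sqrt{L_O^*\Lambda}$ cannot be replaced in
Theorem~\ref{thm:main} by any fixed smaller multiple of itself.

\section{Conclusions and Future Work}\label{sec:conclusion}

Linear convergence of Q$k$L-SGD follows from the standard analysis of SGD with
interpolating components, once co-coercivity is stated for two indices and the
second index is chosen by counting. Proposition~\ref{prop:sharp} concerns only
the first iteration, since its outliers are tuned to the starting point. A fixed
outlier with positive loss at $\ve x^*$ is rejected near $\ve x^*$. It would be
interesting to determine how far~\eqref{eq:step} can be relaxed if one asks only
for eventual convergence.

\end{document}
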